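# Linear Convergence of SGD at Nearly Linear Width, with a Nearly Sharp Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergence proof for stochastic gradient descent (SGD) on an overparameterized model must show that sampling noise does not carry the iterates away. Existing proofs pay for this with small steps, extra width at small batch sizes, or a failure probability that decays only polynomially. We remove all three costs for the quadratic loss. Suppose that near initialization the Jacobian stays within $\varepsilon$ of a matrix with smallest singular value $\mu\gg\varepsilon$. Then SGD with any batch size and any stable step size $\gamma$ converges linearly to zero loss, except with probability $\exp(-c/(\gamma\varepsilon^2))$. An example shows that this exponent is optimal up to a factor $\log(\mu/\varepsilon)$. For two-layer networks with both layers trained from Gaussian initialization, width $O(m\log m)$ then suffices to fit $m$ well-conditioned examples in $\tilde O(m)$ iterations, at every batch size. The results cover ReLU and random reshuffling.

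## 1 Introduction

Gradient descent (GD) fits a wide network because it reaches a global minimum before the Jacobian can degenerate. The same argument is harder for SGD, whose path can be much longer than its displacement.

Anonymous (n.d.) bounds the expected length of that path and applies Markov's inequality. For a two-layer network with smooth activation, $m$ examples, input dimension $d_0$ and batch size $b$, this gives a sufficient width of order $m^2/(d_0\sqrt b)$. The learning rate is polynomially below the stability threshold, and a failure probability of $1/\zeta$ costs a power of $\zeta$ in the width. That paper leaves open linear width, better concentration, and non-smooth activations. *How likely is SGD to fail on a problem that GD is guaranteed to solve?*

**Our contributions:**

- For nonlinear least squares, we prove linear convergence under an initial condition that does not involve the batch size, the confidence level, or the largest singular value of the Jacobian. Every stable step size is allowed, and the failure probability is exponentially small (Theorem 1).
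- We prove a lower bound on the failure probability that matches up to one logarithm in the exponent (Theorem 2).
- We deduce that nearly linear width suffices for shallow networks with Lipschitz activations, at every batch size (Theorem 3).

| Reference | Algorithm | Activation | Width | Failure due to sampling |
|---|---|---|---|---|
| Nguyen (2021) | GD | ReLU | $m^2$ | none |
| Razborov (2022) | GD | ReLU | $m+m^2/d_0$ | none |
| Anonymous | SGD, small step | smooth | $m^2/(d_0\sqrt b)$ | polynomially small |
| Polaczyk & Cyranka (2022) | SGD, unspecified small step | ReLU | $m^{5/4}$ | no bound for a given step |
| **This paper** | SGD, large step | Lipschitz | $m$ | exponentially small |

Table 1: Sufficient width $d_1$, up to logarithms, when both layers are trained and the output weights have initial variance $1/d_1$. Data assumptions and input scalings differ between rows; see Section 3.1.

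**Related work.** The closest general results are those of Oymak & Soltanolkotabi (2019), Anonymous, and C. Liu et al. (2022; 2023). All bound the probability of leaving a ball by an inverse power of the slack in their hypotheses. Oymak & Soltanolkotabi remark that Azuma's inequality gives much higher confidence if the learning rate is very small. C. Liu et al. (2023) allow large steps, but enlarge the ball by a factor $1/\delta$ to reach failure probability $\delta$, and suggest repeated runs to boost confidence. We obtain an exponential bound for a single run with large steps. Galli et al. (2026) study tails of the error at a fixed iteration under interpolation, whereas our main concern is the probability of never converging.

Large-step guarantees for random reshuffling are known for convex objectives (Z. Liu, 2026; see also arXiv:2612.09654 for coordinate descent). Our Lemma 1 is a high-moment estimate of this kind for quadratics. Its proof adapts the exchange arguments of Nagaraj et al. (2019) and Sherman et al. (2021).

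**Lazy training.** Like Song et al. (2021), Nguyen (2021) and Anonymous, we obtain conditioning from the output layer. This requires $d_1\ge m$, and we make no claim about feature learning or generalization. Sublinear widths are known for GD on random data from a duplicated and rescaled initialization (Bombari et al., 2022).

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\sigma_{\max}$ is the operator norm, and $A^+$ is the pseudoinverse. If the rows of a vector or matrix are grouped by training example, a subscript $I\subseteq[m]$ selects the groups in $I$.

## 2 A General Convergence Result with Exponential Confidence

Let $r=(r_1,\dots,r_m)$ be a residual map on $\mathbb R^d$, where each $r_j$ may be vector-valued. We minimize $h(w)=\|r(w)\|^2/m$. SGD with learning rate $\lambda$ and batches $I_t$ of size $b$ is

$$w^{t+1}=w^t-\gamma\,J_{I_t}(w^t)^\top r_{I_t}(w^t),\qquad \gamma:=2\lambda/b. \tag{1}$$

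Here $J$ is the Jacobian of $r$ or, if $r$ is not differentiable, the matrix used in its place.

**Definition 1 (Sampling).** An *epoch* consists of $n=\lceil m/b\rceil$ steps starting at a multiple of $n$. Under *independent sampling*, the $I_t$ are independent uniform $b$-subsets of $[m]$, and we set $H=1$. Under *reshuffling*, $b$ divides $m$, each epoch splits a fresh uniform permutation into batches, and we set $H=1+\log n$.

**Assumption 1 (Near-linearity).** There are a matrix $A$ and numbers $\mu,\varepsilon>0$ with $AA^\top\succeq\mu^2\mathrm{Id}$ such that the following holds. Put $D(w)=\|A^+r(w)\|$ and $D_0=D(w^0)$. For all $w,w'$ in the closed ball $\mathcal B=\mathrm{ball}(w^0,11D_0)$,

$$\sigma_{\max}(J(w)-A)\le\varepsilon,\qquad \|r(w)-r(w')-A(w-w')\|\le\varepsilon\|w-w'\|. \tag{2}$$

For continuously differentiable $r$, the first inequality implies the second.

**Assumption 2 (Stable step).** For some $\theta\in(0,1]$, we have $\gamma L_b\le2-\theta$, where $L_b=\max_{|I|=b}\sigma_{\max}^2(A_I)$.

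Since $\mu^2\le L_b$, this implies $\gamma\mu^2\le2$.

**Theorem 1.** *There is $c>0$, depending only on $\theta$, with the following property. Let Assumptions 1 and 2 hold with $H\varepsilon^2\le c\mu^2$. Under either sampling scheme, except with probability*

$$\exp\Big(-\frac{c}{H\gamma\varepsilon^2}\Big), \tag{3}$$

*the iterates stay in $\mathcal B$ and converge to a zero of $h$. For every $u\ge0$, outside a further event of probability at most $e^{-u}$,*

$$h(w^t)\le\frac{8D_0^2}{\lambda}\,2^{-\gamma\mu^2(ct/n-u)}\qquad\text{for all }t\ge0. \tag{4}$$

Taking $A=J(w^0)$ and $\varepsilon=11\beta D_0$ gives the smooth case.

**Corollary 1.** *Let $J(w^0)J(w^0)^\top\succeq\mu^2\mathrm{Id}$, let the Jacobian be $\beta$-Lipschitz on $\mathcal B$, and let Assumption 2 hold. If $m\,h(w^0)\le c\mu^4/\beta^2$, then independently sampled SGD converges linearly to zero loss, except with probability $\exp(-c/(\gamma\beta^2D_0^2))$. Here $D_0^2\le m\,h(w^0)/\mu^2$.*

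**Remark 1.** Write $\nu=\sigma_{\max}(J(w^0))$. For the quadratic loss, Theorem 1 of Anonymous has failure probability $1/\zeta$ and requires

$$m\,h(w^0)\lesssim\frac{\mu^4}{\beta^2}\cdot\frac bm\cdot\frac{\mu^2}{\nu^2}\cdot\frac1\zeta,\qquad \gamma\lesssim\frac{\mu^2}{\nu^4}.$$

Corollary 1 deletes the last three factors of the first condition and replaces the second by stability. Under the original hypotheses, with small enough constants, it improves $1/\zeta$ to $\exp(-c\zeta(m/b)(\nu/\mu)^6)$. That theorem also covers some non-quadratic losses, which we do not treat.

The remaining conditions cannot be relaxed in general. The scalar residual $a+\mu w+\beta w^2/2$ has no zero if $a>\mu^2/(2\beta)$. The residual $\mu w$ is multiplied by $1-\gamma\mu^2$ at each step, which shows that the threshold $2$ and the order of the rate are sharp. The next result does the same for (3), up to a logarithm.

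**Theorem 2 (Lower bound).** *There are absolute constants $\varepsilon_0,C$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $0<\gamma\le1/2$, there is a problem with the following properties. Its Jacobian is globally $C$-Lipschitz. Assumptions 1 and 2 hold with $\mu=\theta=b=1$ and $D_0\le\varepsilon$. Independently sampled SGD satisfies*

$$\Pr\Big\{\liminf_{t\to\infty}h(w^t)>0\Big\}\ge\exp\Big(-\frac{C\log(1/\varepsilon)}{\gamma\varepsilon^2}\Big).$$

The proofs are in Appendices B and C. We outline the upper bound here.

Path length is too crude for our purpose. Already for $r(w)=w\in\mathbb R^m$ and $b=1$, it can exceed the displacement by a factor $\sqrt m$. We instead divide time into phases. In each phase we compare SGD with SGD on a linear model, driven by the same batches. Comparison with a linearization is standard (Chizat et al., 2019), and repeatedly solving a linear model is the idea behind the surjectivity theorem of Graves (1950).

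The linear process is a block form of randomized Kaczmarz (Strohmer & Vershynin, 2009). We need its contraction in a high moment.

**Lemma 1 (Linear process).** *Let $AA^\top\succeq\mu^2\mathrm{Id}$, let Assumption 2 hold, and put $p=1/(\theta\gamma\mu^2)$. Let $x^0\in\mathrm{range}(A^\top)$ and $x^{t+1}=x^t-\gamma A_{I_t}^\top A_{I_t}x^t$. Under either scheme,*

$$\mathbb E\|x^n\|^{2p}\le e^{-c_1}\|x^0\|^{2p},$$

*where $c_1\in(0,1]$ depends only on $\theta$.*

Thus the linear process makes substantial progress in about $1/(\gamma\mu^2)$ epochs. We show that the two processes stay close for about $1/(H\gamma\varepsilon^2)$ epochs, which is much longer.

**Proposition 1 (One phase).** *Assume the hypotheses of Theorem 1. Condition on the batches before time $s$, put $D=D(w^s)$, and suppose that $\mathrm{ball}(w^s,3D)\subseteq\mathcal B$. There is a stopping time $\tau>s$ such that:*

1. *$\|w^t-w^s\|\le3D$ and $D(w^t)\le2D$ for $s\le t\le\tau$;*
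2. *$\Pr\{D(w^\tau)>D/2\}\le\exp(-c_2/(H\gamma\varepsilon^2))$;*
3. *$\mathbb E\exp(c_2(\tau-s)/n)\le\exp(C_2/(\gamma\mu^2))$.*

*The constants $c_2,C_2>0$ depend only on $\theta$.*

A phase therefore halves $D$ with overwhelming probability, and at worst doubles it. Summing over phases controls the whole trajectory.

## 3 Shallow Networks of Nearly Linear Width

**Setup.** Fix inputs $X\in\mathbb R^{d_0\times m}$ and labels $Y\in\mathbb R^{d_2\times m}$. For $\Theta=(W,V)\in\mathbb R^{d_1\times d_0}\times\mathbb R^{d_2\times d_1}$, let $r(\Theta)=V\phi(WX)-Y$, with $r_j$ its $j$-th column. Both layers follow (1), with

$$J(\Theta)[\Delta_W,\Delta_V]=V\big(\dot\phi(WX)\odot\Delta_WX\big)+\Delta_V\phi(WX),$$

where $\odot$ is the entrywise product.

**Assumption 3.** The activation is $\Lambda$-Lipschitz with $\phi(0)=0$. The function $\dot\phi$ used by backpropagation is measurable and satisfies $|\dot\phi|\le\Lambda$.

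**Initialization.** All entries are independent, with $W^0_{kl}\sim\mathcal N(0,\omega^2)$ and $V^0_{kl}\sim\mathcal N(0,1/d_1)$. LeCun initialization is the case $\omega^2=1/d_0$. Write $F=\phi(W^0X)$. For $g\sim\mathcal N(0,\omega^2\mathrm{Id})$, let

$$\Sigma=\mathbb E\big[\phi(X^\top g)\phi(X^\top g)^\top\big],\qquad\alpha=\sigma_{\min}(\Sigma),$$

and assume $\alpha>0$. Define

$$S=\Lambda^2\omega^2\|X\|^2,\qquad B=S+\Lambda^2\omega^2\sigma_{\max}^2(X)\log\frac{4S}{\alpha},$$

$$G=\Lambda^2\sigma_{\max}^2(X)\Big(1+\frac{md_2}{d_1}+\frac{\|Y\|^2}{\alpha d_1}\Big).$$

We apply Section 2 with $A[\Delta_W,\Delta_V]=\Delta_VF$. In this section $c,C$ are absolute constants, $\delta\in(0,1)$, and $\ell=\log(4m/\delta)$.

**Lemma 2 (Estimates at initialization).** *If $\alpha d_1\ge CB\ell$, then $d_1\ge2m\ell$, and with probability at least $1-\delta$,*

$$F^\top F\succeq\frac{\alpha d_1}{4}\mathrm{Id},\qquad \|F_j\|\le2\Lambda\omega\sqrt{d_1}\,\|X_j\|\ \text{ for every column }j,$$

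$$\sigma_{\max}(V^0)\le2+\sqrt{d_2/d_1},\qquad D_0\le\frac{\sqrt{md_2}+\sqrt{2\ell}+2\|Y\|/\sqrt\alpha}{\sqrt{d_1}}.$$

**Lemma 3.** *Both inequalities in (2) hold on $\mathrm{ball}(\Theta^0,R)$ with $\varepsilon=\Lambda\sigma_{\max}(X)(\sigma_{\max}(V^0)+2R)$.*

*Proof.* On this ball, $\sigma_{\max}(V)\le\sigma_{\max}(V^0)+R$ and $\|\phi(WX)-F\|\le\Lambda\sigma_{\max}(X)R$. Apply these bounds and Assumption 3 to

$$(J(\Theta)-A)[\Delta]=V(\dot\phi(WX)\odot\Delta_WX)+\Delta_V(\phi(WX)-F),$$

$$r(\Theta)-r(\Theta')-A[\Theta-\Theta']=V(\phi(WX)-\phi(W'X))+(V-V')(\phi(W'X)-F).\qquad\square$$

**Theorem 3 (Shallow network).** *Let Assumption 3 hold. Take any batch size $b$ and either sampling scheme, and suppose that*

$$\alpha d_1\ge C(B\ell+HG),\qquad\lambda\le\frac1{8\Lambda^2\omega^2d_1\max_j\|X_j\|^2}. \tag{5}$$

*With probability at least $1-\delta$ over the initialization, the following holds. SGD converges to a point of zero loss, except with probability $\exp(-cb/(\lambda HG))$ over the batches. For every $u\ge0$, outside a further event of probability at most $e^{-u}$,*

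$$h(\Theta^t)\le\frac{C(md_2+\ell+\|Y\|^2/\alpha)}{\lambda d_1}\;2^{-\frac{\lambda\alpha d_1}{2b}(ct/n-u)}\qquad\text{for all }t\ge0.$$

### 3.1 What the Minibatch Size Affects

Suppose that preactivations have unit variance, so that $\bar X=\omega X$ has unit columns. Let $\hat\phi_k$ be the Hermite coefficients of $\phi$, and let $\bar X^{*k}$ have columns $\bar X_j^{\otimes k}$. The Hermite expansion gives

$$\Sigma=\sum_{k\ge0}\frac{\hat\phi_k^2}{k!}(\bar X^{*k})^\top\bar X^{*k}.$$

We use the same regime as Anonymous. For a fixed $k\ge2$ with $\hat\phi_k\ne0$, assume $m\simeq d_0^k$, $(\bar X^{*k})^\top\bar X^{*k}\succeq\Omega(1)\,\mathrm{Id}$, and $\sigma_{\max}^2(\bar X)\simeq m/d_0$. Let $d_2=O(1)$. We allow $\|Y\|^2=O(m)$, where that paper requires $\|Y\|\le1$.

Then $\alpha=\Omega(1)$ and $B=O(m)$. For $d_1\ge m$, we also have $G=O(m/(d_0\omega^2))$. Hence, for $\omega^2\ge1/d_0$, condition (5) holds with

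$$d_1\gtrsim m\log(m/\delta),\qquad\lambda=1/(8\Lambda^2d_1),$$

for every $b$ and both schemes. Taking $u=\log(1/\delta)$, the loss falls below $h_*\in(0,1)$ within $O(m\log(m/(h_*\delta)))$ iterations. The probability that sampling prevents convergence is at most

- $\exp(-\Omega(b\,d_0d_1/(mH)))$ for unit-norm inputs and $\omega=1$;
- $\exp(-\Omega(b\,d_1/(mH)))$ for inputs of norm $\sqrt{d_0}$ and LeCun initialization.

The batch size thus affects the confidence but not the sufficient width. By comparison, the earlier width $m^2/(d_0\sqrt b)$ is at least of order $m\sqrt{m/b}$ in this regime. The earlier iteration bound is at least of order $(m/b)(\nu/\mu)^4$, which is $m^3/b$ when $\hat\phi_0\ne0$.

**Remark 2.** Anonymous pairs unit-norm inputs with $\omega^2=1/d_0$. The estimate of $\alpha$ there carries a factor $\omega^{2k}$ (their (A.38)), which the final count treats as a constant. Theorem 3 also applies to that pairing. Then $S\le\Lambda^2\sigma_{\max}^2(X)$, so for $\|Y\|\le1$ and bounded $d_2$ our width condition is $\alpha d_1=\tilde\Omega(\sigma_{\max}^2(X))$. Their probability bound (A.13) is small only if $\alpha d_1\gtrsim\sqrt{d_0}\,\sigma_{\max}^2(X)$.

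## 4 Conclusions and Future Work

For nearly linear least squares, independently sampled SGD converges under the same condition as GD, up to a constant and with any stable step. For $b=1$, its worst-case failure probability is determined up to a factor $\log(\mu/\varepsilon)$ in the exponent. We do not know whether this factor, or the factor $H$ for reshuffling, is necessary. Our lower bound is a general least-squares problem, so networks may admit a smaller failure probability.

## References

Anonymous. Linear convergence of SGD on overparametrized shallow neural networks. Manuscript under double-blind review, n.d.

S. Bombari, M. H. Amani, and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

L. Galli, D. A. Parletta, and A. Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562, 2026.

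L. M. Graves. Some mapping theorems. *Duke Mathematical Journal*, 17, 1950.

E. Kopecká and V. Müller. A product of three projections. *Studia Mathematica*, 223, 2014.

C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 2022.

C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. *NeurIPS*, 2023.

Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026. See also arXiv:2611.07406.

D. Nagaraj, P. Jain, and P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. *ICML*, 2019.

Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

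S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 2020.

B. Polaczyk and J. Cyranka. Improved overparametrization bounds for global convergence of stochastic gradient descent for shallow neural networks. arXiv:2201.12052, 2022.

A. Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323, 2022.

U. Sherman, T. Koren, and Y. Mansour. Optimal rates for random order online optimization. *NeurIPS*, 2021.

C. Song, A. Ramezani-Kebrya, T. Pethick, A. Eftekhari, and V. Cevher. Subquadratic overparameterization for shallow neural networks. *NeurIPS*, 2021.

T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15, 2009.

*Tight complexity of randomly permuted coordinate descent.* arXiv:2612.09654, 2026.

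J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012.

## A Proof of Proposition 1

Numbered constants depend only on $\theta$. The constant $c$ in $H\varepsilon^2\le c\mu^2$ is chosen last. Put $\eta=\gamma\varepsilon^2$, so that $H\eta\le c\gamma\mu^2\le2c$.

For $|I|\le b$, let $M_I=\mathrm{Id}-\gamma A_I^\top A_I$. Expanding the square and using Assumption 2 gives

$$\|x\|^2-2\gamma\|A_Ix\|^2\le\|M_Ix\|^2\le\|x\|^2-\theta\gamma\|A_Ix\|^2. \tag{A.1}$$

**Lemma A.1.** *Let $z^t\in[0,1]^m$ be determined by the batches before time $t$, with $\sum_jz_j^t\le1$. For every integer $T\ge1$, conditionally on the batches before time $s$,*

$$\Pr\Big\{\sum_{t=s}^{s+Tn-1}\sum_{j\in I_t}z_j^t>5HT\Big\}\le e^{-T}.$$

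*Proof.* Given the past, each index lies in $I_t$ with probability at most $p_t$. Here $p_t=b/m$ for independent sampling, and $p_t=1/(n-(t\bmod n))$ for reshuffling. Any $n$ consecutive values of $p_t$ sum to at most $2H$.

Since $e^y\le1+2y$ on $[0,1]$, the conditional exponential moment of step $t$ is at most $e^{2p_t}$. The double sum therefore has exponential moment at most $e^{4HT}$. Apply Markov's inequality. $\square$

**The coupling.** If $D=0$, then $r(w^s)=0$ and we take $\tau=s+1$. Otherwise define

$$x^s=A^+r(w^s),\qquad x^{t+1}=M_{I_t}x^t,\qquad\Delta^t=(w^t-w^s)-(x^t-x^s).$$

By (A.1),

$$\|x^t\|\le D,\qquad\gamma\sum_{t\ge s}\|A_{I_t}x^t\|^2\le D^2/\theta. \tag{A.2}$$

Let $\tau$ be the first $t>s$ at which $\|x^t\|\le D/8$ or $\|\Delta^t\|>D/8$.

Whenever $\|\Delta^t\|\le D/4$, we have $\|w^t-w^s\|\le3D$, so $w^t\in\mathcal B$. Since $Ax^s=r(w^s)$, (2) then gives

$$r(w^t)=Ax^t+A\Delta^t+g^t,\qquad\|g^t\|\le3\varepsilon D. \tag{A.3}$$

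Taking $c$ small enough that $3\varepsilon/\mu\le1/8$, we obtain at such times

$$D(w^t)\le\|x^t\|+D/4+D/8. \tag{A.4}$$

**One step.** Fix $s\le t<\tau$ and omit time indices. Put

$$E=J(w^t)-A,\qquad e=g-E\Delta,\qquad y=r(w^t)-Ax=J\Delta+e.$$

Then $\|e\|\le4\varepsilon D$ and $\|E\Delta\|\le\varepsilon D$. Subtracting the two updates gives

$$\Delta^{t+1}=\Delta-\gamma J_I^\top y_I-\gamma E_I^\top A_Ix.$$

For small $c$, we have $\gamma\sigma_{\max}^2(J_I)\le(\sqrt{2-\theta}+\sqrt\eta)^2\le2-\theta/2$. Using $\|v+v'\|^2\le(1+\theta/8)\|v\|^2+(9/\theta)\|v'\|^2$, we get

$$\gamma^2\|J_I^\top y_I+E_I^\top A_Ix\|^2\le(2-\theta/4)\gamma\|y_I\|^2+(9/\theta)\eta\gamma\|A_Ix\|^2.$$

Since $J_I\Delta=y_I-e_I$, it follows that

$$\begin{aligned}\|\Delta^{t+1}\|^2-\|\Delta\|^2&\le-\frac{\theta\gamma}4\|y_I\|^2+2\gamma\langle e_I,y_I\rangle-2\gamma\langle E_I\Delta,A_Ix\rangle+\frac{9\eta\gamma}\theta\|A_Ix\|^2\\&\le\frac{4\gamma}\theta\|e_I\|^2+2\gamma\|E_I\Delta\|\,\|A_Ix\|+\frac{9\eta\gamma}\theta\|A_Ix\|^2.\end{aligned}$$

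**Accumulated error.** For $s\le t<\tau$, set

$$z_j^t=\frac{\|e_j\|^2+\|E_j\Delta\|^2}{17\varepsilon^2D^2},$$

and set $z^t=0$ afterwards. These vectors satisfy the hypotheses of Lemma A.1.

For $s\le t_1<t_2\le\tau$, let $Z=\sum_{t_1\le t<t_2}\sum_{j\in I_t}z_j^t$. Sum the one-step bound, and apply Cauchy–Schwarz and (A.2):

$$\|\Delta^{t_2}\|^2-\|\Delta^{t_1}\|^2\le C_3D^2\big(\eta Z+\sqrt{\eta Z}+\eta\big). \tag{A.5}$$

Choose $c_3$ so that the right side is at most $D^2/64$ whenever $\eta\max(Z,1)\le c_3$.

A single step has $Z\le1$, and we may assume $\eta\le c_3$. Hence $\|\Delta^\tau\|^2\le2D^2/64$, so $\|\Delta^t\|\le D/4$ throughout the phase. With (A.4), this proves part 1.

**Duration.** Any $Tn$ consecutive steps contain at least $T-1$ complete epochs. Lemma 1, monotonicity of $\|x^t\|$ and Markov's inequality give

$$\Pr\{\tau-s>Tn\}\le64^pe^{-c_1(T-1)}\le e^{-c_1T/2} \tag{A.6}$$

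for all integers $T\ge T_0:=\lceil2+2p\log(64)/c_1\rceil$. Therefore

$$\mathbb E\,e^{c_1(\tau-s)/(4n)}\le e^{c_1T_0/4}+\sum_{T\ge T_0}e^{c_1(T+1)/4-c_1T/2}.$$

Since $\gamma\mu^2\le2$, we have $T_0\le C_4/(\gamma\mu^2)$, and part 3 follows.

**Success.** Take $T=\lfloor c_3/(5H\eta)\rfloor$. For small $c$, we have $T\ge T_0$. By (A.6) and Lemma A.1, except with probability $e^{-c_1T/2}+e^{-T}$, the phase lasts at most $Tn$ steps and its total $Z$ is at most $5HT$.

On that event, (A.5) gives $\|\Delta^\tau\|\le D/8$. The phase must then have ended because $\|x^\tau\|\le D/8$, and (A.4) gives $D(w^\tau)\le D/2$. For small $c$, the exceptional probability is at most $e^{-c_1T/4}$. This proves part 2. $\square$

## B Proof of Theorem 1

Apply Proposition 1 repeatedly, with starting times $0=s_0<s_1<\cdots$. Call a phase *bad* if it does not halve $D$, and let $N_k$ count the bad phases among the first $k$. Abandon the construction as soon as $N_k>k/4$. Later phases are then counted as good and of length zero.

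Before abandonment,

$$D(w^{s_k})\le2^{2N_k-k}D_0\le2^{-k/2}D_0,$$

and consequently

$$\|w^{s_k}-w^0\|+3D(w^{s_k})\le3D_0\sum_{i\ge0}2^{-i/2}\le11D_0.$$

So Proposition 1 applies to the next phase.

Given the past, each phase is bad with probability at most $q=\exp(-c_2/(H\eta))$. For small $c$, the probability of abandonment is at most

$$\sum_{k\ge1}2^kq^{k/4}\le4q^{1/4}\le q^{1/8}.$$

If there is no abandonment, the iterates stay in $\mathcal B$ and form a Cauchy sequence with $D(w^t)\to0$. Since $r$ is continuous on $\mathcal B$, the limit is a zero of $r$. This proves (3).

Part 3 of the proposition gives $\mathbb E\,e^{c_2s_k/n}\le e^{kC_2/(\gamma\mu^2)}$. By Markov's inequality and a union bound, except with probability $\sum_{k\ge1}e^{-k-u}\le e^{-u}$,

$$\frac{c_2s_k}n\le\frac{kC_2}{\gamma\mu^2}+k+u\qquad\text{for all }k\ge1.$$

Thus $s_k/n\le C_5(k/(\gamma\mu^2)+u)$. For $s_k\le t<s_{k+1}$, we get $k+1\ge\gamma\mu^2(t/(C_5n)-u)$, while part 1 gives $D(w^t)^2\le8\cdot2^{-(k+1)}D_0^2$.

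Finally, averaging $A_I^\top A_I$ over all $b$-subsets shows that $\sigma_{\max}^2(A)\le mL_b/b$. Hence

$$h(w)\le(L_b/b)\,D(w)^2\le D(w)^2/\lambda,$$

and (4) follows. $\square$

## C Proof of Theorem 2

Many small projections can rotate a vector with little loss of length, a classical device (see Kopecká & Müller, 2014). We add one weakly nonlinear equation that converts rotation into growth, and another that traps the iterate once it is far away. Symbols introduced here are local to this appendix.

**The problem.** Identify $\mathbb R^2$ with $\mathbb C$, using the real inner product, and let $v(\xi)=\mathrm i|\xi|\xi$. Its Jacobian is Lipschitz, has norm $2|\xi|$, and satisfies $\nabla v(\xi)\xi=2v(\xi)$.

Let $\rho_*\in(0,1)$ be a small absolute constant. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\rho_*/2]$ and to $0$ on $[\rho_*,\infty)$. The variables are $\xi,\psi\in\mathbb C$ and $y_1,\dots,y_T,q,z\in\mathbb R$. The $m=T+2$ residuals are

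$$r_0=\psi+\xi-v(\xi),\qquad r_k=\frac{\langle n_k,\xi\rangle+y_k}{\sqrt{2\gamma}}\quad(1\le k\le T),$$

$$r_{T+1}=\chi(|\xi|)\big[\chi(q)\sin z+1-\chi(q)\big]+\big(1-\chi(|\xi|)\big)(2-\tanh q).$$

The integer $T$ and unit vectors $n_k$ are chosen below. The Jacobian is globally Lipschitz with an absolute constant. Put $a=\varepsilon/48$, and start from $\xi=a$, $\psi=v(a)-a$, with all other variables zero.

**The assumptions.** Define $Aw=(\psi+\xi,r_1,\dots,r_T,z)$. Its columns for $(\psi,y,z)$ form a diagonal matrix with entries at least $1$, so $AA^\top\succeq\mathrm{Id}$. Also $\gamma L_1\le1$.

For small $a$, we have $D_0\le\|w^0\|+a^2\le2a$, and hence $\mathcal B\subseteq\mathrm{ball}(0,24a)$. If $24a<\rho_*/2$, then $r_{T+1}=\sin z$ on this ball, and $\sigma_{\max}(J-A)\le48a=\varepsilon$ there.

**One round.** Round $k$ consists of one step on $r_k$ followed by $K=\lceil1/\gamma\rceil$ steps on $r_0$. Let $\kappa=1/30$ and $\mathcal E=|\xi|^2+|\psi|^2$. Suppose that the round starts with $0<\rho:=|\xi|\le\rho_*$ and

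$$|r_0|\le\kappa|\xi|^2/2. \tag{C.1}$$

This holds initially, since $r_0=0$. We show that the round preserves (C.1) and increases $\mathcal E$ by at least $\rho^4/200$. All constants in $O(\cdot)$ are absolute and independent of $\rho_*$.

Using the values at the start of the round, put $\bar v=v(\xi)$ and $\bar r=r_0+\kappa\bar v$. Then

$$|\bar r|\le\tfrac32\kappa\rho^2,\qquad\langle\bar r,\bar v\rangle\ge\tfrac12\kappa\rho^4.$$

Choose

$$n_k=\frac\xi\rho\Big(-2\kappa\rho+\mathrm i\sqrt{1-4\kappa^2\rho^2}\Big).$$

Since $y_k=0$ and $\langle n_k,\xi\rangle=-2\kappa\rho^2$, the step on $r_k$ adds $\kappa\rho^2n_k=\kappa\bar v+O(\rho^3)$ to $\xi$. It lowers $\mathcal E$ by exactly $3\kappa^2\rho^4$ and changes $r_0$ to $\bar r+O(\rho^3)$.

While $|\xi|\le2\rho$, a step on $r_0$ gives

$$\psi^+=\psi-\gamma r_0,\qquad\xi^+=\xi-\gamma r_0+O(\gamma\rho|r_0|),\qquad r_0^+=(1-2\gamma)r_0+O(\gamma\rho|r_0|).$$

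For small $\rho_*$, the quantity $|r_0|$ therefore does not increase. Since $K\gamma\le2$, induction shows that $\xi$ moves by $O(\rho^2)$ during the round. After $i\le K$ of these steps,

$$r_0=(1-2\gamma)^i\bar r+O(\rho^3),\qquad v(\xi)=\bar v+O(\rho^3).$$

As $(1-2\gamma)^K\le e^{-2}$ and $\frac32e^{-2}<\frac12$, condition (C.1) holds at the end of the round.

The derivative of $r_0$ in the direction $(\xi,\psi)$ is $\psi+\xi-2v(\xi)=r_0-v(\xi)$. So a step on $r_0$ changes $\mathcal E$ by at least $2\gamma(\langle r_0,v(\xi)\rangle-|r_0|^2)$. Since $\sum_{i<K}2\gamma(1-2\gamma)^i\in[0.8,1]$, the net change over the round is at least

$$\big(0.4\kappa-\tfrac94\kappa^2-3\kappa^2\big)\rho^4-O(\rho^5)\ge\rho^4/200,$$

provided $\rho_*$ is small enough.

**Escape.** At the start of each round, (C.1) gives $\rho^2\le\mathcal E\le3\rho^2$. Thus $\mathcal E^+\ge\mathcal E+\mathcal E^2/1800$, and $1/\mathcal E$ decreases by at least $1/1803$ per round. After some $T=O(a^{-2})$ rounds, we must therefore have $|\xi|>\rho_*$. This defines $T$ and $n_1,\dots,n_T$.

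**The trap.** Now take $\lceil3/\gamma\rceil$ steps on $r_{T+1}$, which locally equals $2-\tanh q$. These steps change only $q$. They increase it by at least $\gamma/3$ each while $q\in[0,1]$, so they end with $q\ge1$.

Everywhere on $\{q\ge1\}$, we have $r_{T+1}\ge1$ and $\partial_qr_{T+1}\le0$. No other residual involves $q$. Hence $q\ge1$ and $h\ge1/m$ forever, whatever is sampled next.

The prescribed sequence has $N=O(1/(\gamma a^2))$ steps and probability $m^{-N}$, where $m=O(a^{-2})$. This proves the theorem. $\square$

## D Proof of Theorem 3

Work on the event of Lemma 2. Then $AA^\top\succeq\mu^2\mathrm{Id}$ with $\mu^2=\alpha d_1/4$. Also $L_b\le b\max_j\|F_j\|^2$, so (5) gives $\gamma L_b\le1$. Thus Assumption 2 holds with $\theta=1$.

Apply Lemma 3 with $R=11D_0$. The estimates of Lemma 2, together with $2\ell\le d_1$, give Assumption 1 with $\varepsilon^2=C'G$ for an absolute constant $C'$. The width condition in (5) ensures $H\varepsilon^2\le c\mu^2$. Substituting $\gamma=2\lambda/b$ and the bound on $D_0$ into (3) and (4) completes the proof. $\square$

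## E Proof of Lemma 1

All iterates lie in $\mathrm{range}(A^\top)$, where $\|Ax\|\ge\mu\|x\|$.

**Independent sampling.** For $x\ne0$ in this range, put $y=\|A_Ix\|^2/\|Ax\|^2\in[0,1]$. By (A.1),

$$\|M_Ix\|^{2p}\le e^{-y}\|x\|^{2p}\le(1-y/2)\|x\|^{2p}.$$

Since $\mathbb Ey=b/m$, an epoch multiplies the expectation by at most $e^{-1/2}$.

**Reshuffling.** Normalize $\|x^0\|=1$. Position $u$ of the permutation $\pi$ is processed at step $t(u)=\lceil u/b\rceil-1$. Put

$$R_u(\pi)=\|A_{\pi(u)}x^{t(u)}(\pi)\|,\qquad Q(\pi)=\sum_uR_u(\pi)^2.$$

Let $\pi^{uv}$ be $\pi$ with positions $u$ and $v$ exchanged, and let $a_{uv}=R_u(\pi^{uv})^2+R_v(\pi^{uv})^2$. We claim that

$$\|A_{\pi(u)}x^{t(v)}(\pi)\|^2\le9\big(R_u(\pi)^2+a_{uv}\big), \tag{E.1}$$

$$Q(\pi^{uv})\le K\big(Q(\pi)+a_{uv}\big),\qquad K=18/\theta. \tag{E.2}$$

If $t(u)=t(v)$, the trajectories coincide and both claims are immediate. Otherwise, let $I'_t$ be batch $t$ with positions $u,v$ removed, and let $\delta^t=x^t(\pi^{uv})-x^t(\pi)$. Then

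$$\delta^{t+1}=M_{I'_t}\delta^t+f_t,\qquad\delta^0=0,$$

where $f_t$ vanishes except at $t(u)$ and $t(v)$. Since $\sigma_{\max}(A_j)\le\sqrt{2/\gamma}$,

$$\|f_{t(u)}\|\le\sqrt{2\gamma}\,\big(R_u(\pi)+R_u(\pi^{uv})\big),$$

and likewise for $v$.

Each $M_{I'_t}$ is nonexpansive, so $\|\delta^{t(v)}\|\le\|f_{t(u)}\|$. As $\pi^{uv}(v)=\pi(u)$, this gives

$$\|A_{\pi(u)}x^{t(v)}(\pi)\|\le R_v(\pi^{uv})+2R_u(\pi)+2R_u(\pi^{uv}).$$

Cauchy–Schwarz yields (E.1).

Next, $\delta^t$ is the sum of two unforced trajectories, started from $f_{t(u)}$ and $f_{t(v)}$. Telescoping (A.1) along each gives

$$\sum_t\|A_{I'_t}\delta^t\|^2\le\frac{(\|f_{t(u)}\|+\|f_{t(v)}\|)^2}{\theta\gamma}\le\frac8\theta\big(Q(\pi)+a_{uv}\big).$$

Since $Q(\pi^{uv})\le a_{uv}+2Q(\pi)+2\sum_t\|A_{I'_t}\delta^t\|^2$, we obtain (E.2).

Now set $\kappa=\mu^2/40$ and $\Gamma=\mathbb E[Q/(Q+\kappa)]$. Suppose that $Q(\pi)\le\kappa$. By (A.1), $\|x^t\|^2\ge1-2\gamma\kappa\ge0.9$ throughout the epoch. Summing (E.1) over $u$ gives $0.9\mu^2\le9(\kappa+\sum_ua_{uv})$, so $\sum_ua_{uv}\ge\kappa$ for every $v$. By (E.2),

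$$\sum_u\frac{a_{uv}}{Q(\pi^{uv})+\kappa}\ge\frac1{2K}\sum_u\frac{a_{uv}}{a_{uv}+\kappa}\ge\frac1{2K}\cdot\frac{\sum_ua_{uv}}{\sum_ua_{uv}+\kappa}\ge\frac1{4K}.$$

Each $\pi^{uv}$ is a uniform permutation, so the left side, averaged over $v$ and all $\pi$, equals $2\Gamma$. Therefore $2\Gamma\ge\Pr\{Q\le\kappa\}/(4K)$. The definition of $\Gamma$ also gives $2\Gamma\ge\Pr\{Q>\kappa\}$. Hence $\Gamma\ge1/(2+8K)$.

Finally, (A.1) gives

$$\|x^n\|^{2p}\le e^{-Q/\mu^2}\le1-\frac Q{Q+\mu^2}\le1-\frac1{40}\cdot\frac Q{Q+\kappa}.$$

Taking expectations proves the lemma. $\square$

## F Proof of Lemma 2

The argument is standard; compare Oymak & Soltanolkotabi (2020). We use three published facts.

- A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Ky$ with probability at most $e^{-y^2/2}$ (Vershynin, 2012).
- A standard Gaussian $d_2\times d_1$ matrix has expected operator norm at most $\sqrt{d_1}+\sqrt{d_2}$ (Vershynin, 2012).
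- Let $Z_k$ be independent $m\times m$ matrices with $0\preceq Z_k\preceq R\,\mathrm{Id}$ and $\sum_k\mathbb EZ_k\succeq M\,\mathrm{Id}$. Then $\sum_kZ_k\succeq(M/2)\mathrm{Id}$, except with probability $me^{-M/(8R)}$ (Tropp, 2012).

First, $B\ge S\ge\operatorname{tr}\Sigma\ge m\alpha$, so $d_1\ge Cm\ell$.

Let $f=\phi(X^\top g)$. Since $\|f\|\le\Lambda\|X^\top g\|$, we have $\mathbb E\|f\|^4\le3S^2$. Gaussian concentration for $\|X^\top g\|$, with $y^2=4\log(4S/\alpha)$, gives

$$\Pr\{\|f\|^2>8B\}\le(\alpha/(4S))^2.$$

By Cauchy–Schwarz, $\mathbb E[\|f\|^2\mathbf 1\{\|f\|^2>8B\}]\le\alpha/2$. Hence

$$\mathbb E\big[ff^\top\mathbf 1\{\|f\|^2\le8B\}\big]\succeq(\alpha/2)\,\mathrm{Id}.$$

The rows of $F$ are independent copies of $f$. The third fact, applied to their truncated outer products, gives $F^\top F\succeq(\alpha d_1/4)\mathrm{Id}$, except with probability $me^{-\alpha d_1/(128B)}\le\delta/4$.

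Gaussian concentration also gives $\|W^0X_j\|\le\omega\|X_j\|(\sqrt{d_1}+\sqrt{2\ell})$ for all $j$, except with probability $me^{-\ell}=\delta/4$. This bounds $\|F_j\|$. Similarly,

$$\sigma_{\max}(V^0)\le1+\sqrt{d_2/d_1}+\sqrt{2\ell/d_1},$$

except with probability $e^{-\ell}$.

Finally, $A^+Z=(0,ZF^+)$, so

$$D_0\le\|V^0FF^+\|+\frac{2\|Y\|}{\sqrt{\alpha d_1}}.$$

The orthogonal projection $FF^+$ has rank at most $m$ and is independent of $V^0$. Thus $\|V^0FF^+\|\le(\sqrt{md_2}+\sqrt{2\ell})/\sqrt{d_1}$, except with probability $e^{-\ell}$. The four exceptional probabilities sum to at most $\delta$. $\square$
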